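# Beyond One-Step Shifts: Softmax Transformers Solve In-Context Policy Evaluation in Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of in-context reinforcement learning explain the forward pass of a Transformer as temporal difference (TD) learning with one Bellman backup per layer. The required depth then grows linearly with the horizon $H=1/(1-\gamma)$. We show that the block of Xie et al. (2026a), one softmax head followed by a temporal shift, needs exponentially fewer layers once the shift can skip positions. The block can then run a new algorithm, multiscale TD, using logarithmically many memory rows and weights that do not depend on the task. For every finite irreducible chain, reversible or not, multiscale TD converges with high probability to the exact batch TD solution. Each cycle has logarithmic depth, and the convergence ratio per cycle is $\widetilde O(\sqrt{(t_{\rm hit}+H)/n})$, where $n$ is the context length and $t_{\rm hit}$ is the hitting time. Up to logarithms, the context therefore only has to span the horizon and visit every state. We also prove that, at any width, Transformers whose attention scores depend only on states need $\Omega(H)$ layers with one-step shifts and $\Omega(\log H)$ layers with arbitrary shifts.

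## 1 Introduction

An in-context reinforcement learning (ICRL) agent keeps its weights fixed and adapts to a new task by reading its own interaction history (Laskin et al., 2023; Moeini et al., 2025). Whatever learning takes place must fit inside one forward pass. The depth of the network is thus the running time of its learning algorithm.

Policy evaluation is the best understood case. Wang et al. (2025a,b) show that a linear attention layer can perform a step of batch TD. Xie et al. (2026a) obtain a TD step from standard softmax attention. Their block is very small. One head averages over the visits to similar states, and a temporal shift module passes the result to the preceding token.

Their error bound is $(1-c)^L$ after $L$ layers, with $c<(1-\gamma)/2$. For $\gamma=0.99$, it takes hundreds of layers to gain one digit. If this cost were inherent in the block, the block could not account for long-horizon value estimation in networks of realistic depth.

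Two obvious shortcuts are unsatisfactory. Repeated squaring of the empirical transition matrix takes logarithmically many rounds, but it stores a dense matrix, with $|\mathcal S|$ numbers per state. Averaging Monte Carlo returns is cheap, but it changes the estimator. It loses the pooling of data that can make batch TD far more accurate (Cheikhi and Russo, 2023).

We keep both the small block and the estimator. We let the shift move information by a layer-dependent number of positions, called its *stride*, and we add a few memory rows. We ask three questions.

- **(Q1)** Which algorithm can the block run when its shift has a stride?
- **(Q2)** How much depth and context does that algorithm need to reach the batch TD solution?
- **(Q3)** Can other weights do better, or do as well without strides?

For (Q1), we introduce **multiscale TD** and implement it exactly (Theorem 1). It is the squaring recursion of Peng and Spielman (2014), with each matrix power replaced by an average over time-lagged pairs from the context.

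For (Q2), we prove that polylogarithmic depth suffices once $n$ exceeds $t_{\rm hit}+H$ by a polylogarithmic factor (Theorem 2 and Corollary 1). If $n\ge(t_{\rm hit}+H)^{1+a}$ for a fixed $a>0$, then $O(\log H+\log\log n)$ layers give accuracy $1/n$. This is our main result. It assumes neither reversibility nor a mixing rate, and its conditions on the features do not tighten as $\gamma\to1$.

For (Q3), we prove that strides of at most $\sigma$ force depth $\Omega(\log H+H/\sigma)$, in a class that contains both our construction and that of Xie et al. (Theorem 3).

## 2 Background

We write $e_s$ for a standard basis vector and $\mathbf 1\{\cdot\}$ for an indicator. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

### 2.1 Transformers with Strided Temporal Shifts

A prompt $Z$ has columns $0,\dots,n$, and column $n$ is the query. A layer is the map

$$
Z_{l+\frac12}=Z_l+V_lZ_l\,\mathrm{softmax}(Z_l^\top A_lZ_l),\qquad
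Z_{l+1}=U_lZ_{l+\frac12}+W_lZ_{l+\frac12}\Pi^{\sigma_l}. \tag{1}
$$

The softmax acts on columns, and the query column is masked as a source. Right multiplication by $\Pi$ moves each column one place to the left and fills the last column with zeros. The matrices $U_l$ and $W_l$ mix rows, and the integer $\sigma_l\ge0$ is the stride. There are no feed-forward nonlinearities.

The output $\mathrm{TF}_L$ is the query entry of a designated value row of $Z_L$. The block of Xie et al. (2026a), which builds on the temporal shift module of Lin et al. (2019), has the form (1) with $\sigma_l=1$.

### 2.2 Policy Evaluation and Batch TD

A fixed policy $\pi$ induces a Markov reward process (MRP). It has a finite state space $\mathcal S$, an irreducible transition matrix $P$, a reward $r:\mathcal S\to[-1,1]$ and a discount $\gamma\in[0,1)$. Its value function is $v_\pi=(I-\gamma P)^{-1}r$. Let $\mu$ be the stationary distribution, and define

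$$
H\doteq\frac1{1-\gamma},\qquad t_{\rm hit}\doteq\max_{s,s'}\mathbb E\big[\min\{k\ge0:S_k=s'\}\mid S_0=s\big].
$$

The context is one trajectory $S_0,\dots,S_n$ from an arbitrary initial distribution, with rewards $R_{k+1}=r(S_k)$. Column $k$ of $Z_0$ holds a feature $x(S_k)\in\mathbb R^d$, the reward $R_{k+1}$, and memory rows set to zero. The reward entry of the query column is zero.

For a lag $\tau\ge1$, define

$$
\hat\mu(s)\doteq\frac1n\sum_{k=0}^{n-1}\mathbf 1\{S_k=s\},\quad
\hat D\doteq\operatorname{diag}(\hat\mu),\quad
F_\tau\doteq\frac1n\sum_{k=0}^{n-\tau}e_{S_k}e_{S_{k+\tau}}^\top,\quad
\hat P_\tau\doteq\hat D^{-1}F_\tau .
$$

The last definition requires $\hat\mu>0$. Theorem 2 guarantees this with high probability, and we assume it until then. In general $\hat P_\tau\ne\hat P_1^\tau$. The *batch TD solution*, also called the certainty-equivalence estimate (Sutton, 1988), is

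$$
\hat v\doteq(I-\gamma\hat P_1)^{-1}r .
$$

Suppose the attention scores are $\beta\langle x(s),x(s')\rangle$. For a row $u=(u_0,\dots,u_n)$, let $\bar u(s)$ be the mean of $u_k$ over the times $k<n$ with $S_k=s$. At a column with state $s$, attention applied to $u$ returns $(\hat M\bar u)(s)$, where

$$
\hat M(s,s')\doteq\frac{\hat\mu(s')\,e^{\beta\langle x(s),x(s')\rangle}}{\sum_{s''}\hat\mu(s'')\,e^{\beta\langle x(s),x(s'')\rangle}}. \tag{2}
$$

In this notation, the weighted softmax TD update of Xie et al. (2026a) is $v\leftarrow v+\hat M(r+\gamma\hat P_1v-v)$. Under their contraction condition, its limit is $\hat v$.

## 3 Transformers Can Implement In-Context Multiscale TD

We begin with (Q1). Fix integers $J,p\ge1$, and put

$$
\tau_j\doteq2^j,\qquad B\doteq I-(I-\hat M)^p,\qquad
\hat K_j\doteq\tfrac12\big(I+\gamma^{\tau_j}B\hat P_{\tau_j}\big).
$$

The main case is $p=1$, where $B=\hat M$. A larger $p$ compensates for diffuse attention. The operator $\hat K_j$ averages a function with its discounted observed value $\tau_j$ steps later.

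**Multiscale TD.** Start from $v_0=0$. A *cycle* maps $v_m$ to $v_{m+1}$ by passing the TD error up through the lags and then back down:

$$
\begin{aligned}
h_0&=B(r+\gamma\hat P_1v_m-v_m), & h_{j+1}&=\hat K_jh_j &&(j=0,\dots,J-1),\\
y_J&=\tau_Jh_J, & y_j&=\tfrac12\tau_jh_j+\hat K_jy_{j+1} &&(j=J-1,\dots,0),\\
v_{m+1}&=v_m+y_0 .
\end{aligned} \tag{3}
$$

The correction $y_0$ is linear in the averaged one-step TD error, so $\hat v$ is a fixed point. The long lags only determine how fast it is approached. This distinguishes multiscale TD from $n$-step TD and TD($\lambda$), whose fixed points on a finite batch generally differ from $\hat v$.

**Theorem 1.** *For every $m\ge1$ there is a Transformer of the form (1) with $d+J+5$ rows and*

$$
L=1+mp(2J+1)
$$

*layers whose final value row is $(v_m(S_0),\dots,v_m(S_n))$. Its strides lie in $\{1,2,4,\dots,2^{J-1}\}$. Its weights depend only on $(d,\gamma,\beta,J,p)$, and after the first layer they repeat with period $p(2J+1)$.*

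The proof is in Appendix B.

**Remark 1.** A long shift is a product of short ones. If strides are capped at $\sigma\ge1$, a cycle therefore takes $O(pJ+2^J/\sigma)$ layers. Separately, $d+6$ rows suffice if each $h_j$ is recomputed from $h_0$ instead of being stored. A cycle then takes $O(pJ^2)$ layers.

## 4 Inference-Time Convergence in Logarithmic Depth

We turn to (Q2). The features enter the analysis only through the *leakage*

$$
\kappa\doteq\|(I-\hat M)^p\|_{L^2(\hat\mu)\to L^2(\hat\mu)} .
$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,\frac12]$, $\iota\doteq\log(2n/\delta)$ and $T\doteq t_{\rm hit}+2^J$, and suppose that $n\ge CJ^2\iota^2T$. With probability at least $1-\delta$, we have $\min_s\hat\mu(s)\ge1/(2T)$, and whenever*

$$
\eta\doteq\gamma^{2^J}+CJ\iota\sqrt{T/n}+C\,2^{J/2}\kappa\le\tfrac12,
$$

*the following bounds hold:*

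$$
\|v_m-\hat v\|_\infty\le H\sqrt{(J+1)T}\;\eta^m\quad\text{for all }m\ge0, \tag{4}
$$

$$
\|\hat v-v_\pi\|_{L^2(\mu)}\le C\,2^J\iota\sqrt{JT/n}. \tag{5}
$$

The proof is in Appendix C. Bound (4) is the computational error, and (5) is the statistical error of the limit. The three terms of $\eta$ come from the longest lag, from sampling and from attention. The last one is easy to make small.

**Lemma 1.** *Suppose that $\min_s\hat\mu(s)\ge1/(2T)$ and $\beta>0$.*

1. *If the features are unit vectors with $\langle x(s),x(s')\rangle\le1-\alpha$ for $s\ne s'$, then $\kappa\le\sqrt{2T}\,(4Te^{-\alpha\beta})^p$.*
2. *If $\min_s\hat M(s,s)\ge\frac12+c$, then $\kappa\le\sqrt{2T}\,(1-2c)^p$.*
3. *If the features are merely distinct, then the eigenvalues of $\hat M$ lie in $(0,1]$, and $\kappa\le e^{\beta\max_s\|x(s)\|_2^2}\,(1-\lambda_{\min}(\hat M))^p$.*

None of these conditions involves $\gamma$, whereas Xie et al. (2026a) require diagonal mass above $(1+\gamma)/2$. In the first case, $\alpha=\frac12$ is possible with $d=O(\log|\mathcal S|)$. We state the resulting depth for that case.

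**Corollary 1.** *Take features as in Lemma 1(1) with $\alpha>0$. Set $p=1$, $\beta=3\alpha^{-1}\log n$ and $J=\lceil\log_2(H\log n)\rceil$. There is an absolute constant $C'$ such that, if $n\ge3$ and*

$$
n\ge C'(t_{\rm hit}+H)\log^5n, \tag{6}
$$

*then the following statements hold with probability at least $1-1/n$.*

1. *For every $\varepsilon\in(0,1)$, the value row is within $\varepsilon$ of $\hat v$ at all columns after $O\big((\log H+\log\log n)\log(n/\varepsilon)\big)$ layers.*
2. *If also $n\ge(t_{\rm hit}+H)^{1+a}$ and $n\ge n_0(a)$ for some $a>0$, then $O\big((1+a^{-1})(\log H+\log\log n)\big)$ layers give accuracy $1/n$.*

Both results are proved in Appendix C.4.

The dependence on $t_{\rm hit}$ in (6) is necessary up to logarithms, even for $\hat v$ to be defined. Indeed, if the context visits every state with probability at least $\frac12$ from every start, then $t_{\rm hit}\le2n$.

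**Why the result is not immediate.** Under (6), a state may be visited only polylogarithmically often. A row of $\hat P_\tau$ then has few nonzero entries, while the same row of $P^\tau$ may be spread over all of $\mathcal S$. Their total variation distance is close to one, so a perturbation argument in $\ell_\infty$ fails. A direct argument in $L^2(\mu)$ also fails, because (3) can amplify its input by a factor of order $H$.

Our proof keeps track of time scales instead. Suppose a function has been averaged up to time scale $\tau_j$. On that function, the sampling error of a shorter lag $\tau_i$ is smaller by a factor $\sqrt{\tau_i/\tau_j}$. This gain cancels the amplification. It holds for the downward sweep because the context is Markov, and for the upward sweep because the reversed context is Markov too.

**Remark 2.** The result also applies outside Transformers. With $B=I$, each step of (3) is one pass over a stored trajectory. Under (6), polylogarithmically many passes compute the certainty-equivalence estimate to inverse-polynomial accuracy. They use $O(J|\mathcal S|)$ working memory and never form a transition matrix.

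## 5 Depth × Stride ≳ Horizon

We now answer (Q3). Call a Transformer of the form (1) *state-scored* if, in each layer, the attention score between two columns is a fixed function of their two states. We allow any number of rows, any number of summed heads, and arbitrary layer-dependent weights.

This class contains the Transformer of Theorem 1. It also contains the whole looped parameter space over which Xie et al. (2026a) study pretraining.

**Theorem 3.** *Let $H\ge2$, $N\doteq\lfloor H\rfloor$ and $|\mathcal S|=2N$, and fix any features. Consider a state-scored Transformer with $L$ layers and strides at most $\sigma$. There are an MRP whose chain is a single deterministic cycle, and a start state $s_0$, such that*

$$
\lim_{n\to\infty,\ 2N\mid n}\big|\mathrm{TF}_L-v_\pi(s_0)\big|\ \ge\ \frac{N-\min\{3^L,\ 2L\sigma+1\}}6 .
$$

*In these contexts the query state is $s_0$, and $\hat v=v_\pi$.*

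The proof is in Appendix D. Even an error of $N/12$ thus requires $L=\Omega(\log H+H/\sigma)$. For $\sigma=1$, no choice of step sizes, momentum terms or extra heads removes the linear dependence on $H$.

These instances have $t_{\rm hit}<2H$. Take one-hot features, $p=m=1$, and let $2^J/H$ and $\beta$ be large constant multiples of $\log H$. Theorems 1 and 2 then give limiting error at most $1/H$ with $(2+o(1))\log_2H$ layers. The optimal depth on chains with $t_{\rm hit}<2H$ is therefore $\Theta(\log H)$. By Remark 1, the trade-off with $\sigma$ is tight up to a factor $\log H$.

## 6 Related Works

**Algorithms in the forward pass.** The closest work is Xie et al. (2026a), from which we take the prompt, the attention head and the shift module. Other constructions implement TD with linear attention (Wang et al., 2025a,b), with chain of thought (Xie et al., 2026b) or with kernel attention (He et al., 2026). Each performs one TD step per layer or per generated token. Liang and Lai (2026) and Mo et al. (2026) treat control updates, and Zhao et al. (2026) study compression of the context.

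Logarithmic depth is known for other problems in richer architectures, through Newton iteration (Fu et al., 2024) or simulation of parallel computers (Sanford et al., 2024). Those constructions compute with matrix iterates or route messages by content. Ours uses one attention pattern throughout and is linear in the rewards. Strides that double with depth go back at least to van den Oord et al. (2016); see also Forchheimer (2026).

**Fast linear solvers.** The algebra behind (3) is the identity

$$
(I-X)^{-1}=\tfrac12\big[I+(I+X)(I-X^2)^{-1}(I+X)\big],
$$

which Peng and Spielman (2014) used for symmetric systems. Cohen et al. (2017, 2018) give almost and nearly linear-time solvers for directed graphs, and Ahmadinejad et al. (2020, 2023) develop notions of approximation suited to directed squaring. Cheng et al. (2015) sparsify matrix powers by sampling fresh paths.

Near-linear time for computing $\hat v$ is therefore not new in itself. These solvers read the graph and construct sparsifiers or factorizations, which the block (1) has no evident way to do. Our contribution is that the lagged pairs of the one given trajectory already suffice, with no resampling or symmetrization. Our multiscale coordinates follow an idea from multilevel preconditioning (Bramble et al., 1990; Griebel, 1994).

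**Accelerated policy evaluation.** Maggioni and Mahadevan (2006) use compressed dyadic powers of a transition matrix. Halton (1962) and Munos (2006) obtain geometric convergence by applying Monte Carlo to residuals, using a known model and new simulations in each round. Goyal and Grand-Clément (2023) prove lower bounds for first-order variants of value iteration. Theorem 3 also allows arbitrary fixed mixing across states. Its proof uses the polynomial method for parity (Beals et al., 2001).

## 7 Conclusion

For softmax attention with a temporal shift, the linear cost of the horizon comes from the one-step shift. With strides, the same block computes the same estimate in logarithmic depth, and it needs only polylogarithmic depth on contexts barely long enough to visit every state.

Our results concern finite state spaces and on-policy evaluation. The lower bound does not cover attention scores that depend on computed content. Whether reinforcement pretraining discovers the weights of multiscale TD remains open.

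## A Auxiliary Lemmas

In the appendices, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ is the spectral norm. The plain symbol $\|\cdot\|$ denotes the norm of $L^2(\mu)$ and the associated operator norm. With $D\doteq\operatorname{diag}(\mu)$, we have $\|X\|=\|D^{1/2}XD^{-1/2}\|_2$.

The adjoint in $L^2(\mu)$ is $X^*=D^{-1}X^\top D$. Thus $P^*$ is the transition matrix of the reversed chain, and $\|P\|=\|P^*\|=1$.

**Lemma 2** (Corollary 1.3 of Tropp, 2011). *Let $(X_k)$ be a finite martingale difference sequence of real $a\times a$ matrices with $\|X_k\|_2\le R$. Let $\mathcal V$ be the larger of $\|\sum_k\mathbb E_{k-1}X_kX_k^\top\|_2$ and $\|\sum_k\mathbb E_{k-1}X_k^\top X_k\|_2$. For all $z,v>0$,*

$$
\Pr\Big(\Big\|\sum_kX_k\Big\|_2\ge z\ \text{ and }\ \mathcal V\le v\Big)\le2a\exp\Big(-\frac{z^2/2}{v+Rz/3}\Big).
$$

**Lemma 3.** *For $Q\in\{P,P^*\}$, all integers $t\ge1$ and all $s,s'$,*

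$$
\sum_{k<t}Q^k(s,s')\le(t+t_{\rm hit})\,\mu(s').
$$

*In particular, $|\mathcal S|\le1/\min_s\mu(s)\le1+t_{\rm hit}$.*

*Proof.* By the strong Markov property, the sum is largest at $s=s'$. There it is the same for $P$ and $P^*$.

Start the chain $P$ at $s'$, and let $\vartheta$ be its first visit to $s'$ at or after time $t$. The sum is the expected number of visits to $s'$ before $\vartheta$. For a positive integrable stopping time at which the chain is back at its start $s'$, this number equals $\mu(s')\,\mathbb E\vartheta$ (Aldous and Fill, 2002, Proposition 2.3). Finally, $\mathbb E\vartheta\le t+t_{\rm hit}$. The last claim is the case $t=1$. ∎

**Lemma 4** (after Khas'minskii, 1959). *Let $(Y_k)$ be a Markov chain and $f\ge0$. If $\mathbb E_s\sum_{k<t}f(Y_k)\le a$ for every start $s$, then $\mathbb E_s\exp\big(\frac1{2a}\sum_{k<t}f(Y_k)\big)\le2$ for every $s$.*

*Proof.* The $q$th moment of the sum is at most $q!\sum_{k_1\le\dots\le k_q<t}\mathbb E_s\prod_if(Y_{k_i})$. Summing over $k_q$, then $k_{q-1}$, and so on, bounds this by $q!\,a^q$. Now sum the exponential series. ∎

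## B Proof of Theorem 1

Besides the features, we use the reward row $R$, a target row $u$, a scratch row $w$, the value row $v$, and rows $h_0,\dots,h_J$. We say that a row *stores* $f:\mathcal S\to\mathbb R$ if its entry in column $k$ is $f(S_k)$ for all $0\le k\le n$.

Every layer uses $A_l=\operatorname{diag}(\beta I_d,0)$ and leaves the features and rewards unchanged. Hence (2) applies in every layer.

**One step.** Suppose $u$ has been loaded and $w=0$. Choose $V_l$ so that the head reads $u-w$ and writes to $w$. If $w$ stores $f$ before the head acts, it stores $f+\hat M(\bar u-f)$ afterwards. Apply $p$ such heads, with $U_l=I$ and $W_l=0$ between them. Then $w$ stores $B\bar u$.

The shift module after the last head does two things. It first updates the other rows by a linear map. It then clears $w$ and loads $u$ for the next step. The composition has the form $UZ+WZ\Pi^\sigma$, so a step takes $p$ layers.

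**One cycle.** A cycle consists of the following $2J+1$ steps.

| Step | Target row $u$ | Update once $w$ stores $B\bar u$ |
|---|---|---|
| TD error | $R+\gamma v\Pi-v$ | $h_0\leftarrow w$ |
| Up, $j=0,\dots,J-1$ | $\gamma^{\tau_j}h_j\Pi^{\tau_j}$ | $h_{j+1}\leftarrow\frac12(h_j+w)$ |
| Down, $j=J-1,\dots,0$ | $\gamma^{\tau_j}h_{j+1}\Pi^{\tau_j}$ | $h_j\leftarrow\frac12(\tau_jh_j+h_{j+1}+w)$ |

The last upward update also multiplies row $h_J$ by $\tau_J$. The last downward update also adds the new row $h_0$ to $v$.

In the first step, $\bar u=r+\gamma\hat P_1v_m-v_m$. In the other steps, if the shifted row stores $f$, then $\bar u=\gamma^{\tau_j}\hat P_{\tau_j}f$. Here the zero padding matches the range of summation in $F_\tau$.

The upward steps therefore compute the functions $h_j$ of (3), and the downward steps overwrite them with the functions $y_j$. At the end, $v$ stores $v_{m+1}$. One initial layer with $V_0=0$ loads the first target. ∎

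## C Proofs of Section 4

### C.1 Population Identities

Put $\mathcal L\doteq I-\gamma P$ and $K_j\doteq\frac12(I+(\gamma P)^{\tau_j})$. Define

$$
\Psi_j\doteq K_0\cdots K_{j-1}=\frac1{\tau_j}\sum_{t<\tau_j}(\gamma P)^t,\qquad
Q_{ij}\doteq K_{i+1}\cdots K_{j-1}\quad(i<j),
$$

where an empty product is $I$. These matrices commute, are substochastic, and have norm at most one. Also,

$$
\mathcal L\Psi_j=\frac{I-(\gamma P)^{\tau_j}}{\tau_j},\qquad\text{so}\qquad\|\mathcal L\Psi_j\|\le\frac2{\tau_j}. \tag{7}
$$

Let $c_j\doteq\frac12$ for $j<J$, and $c_J\doteq1$. By (7), $\frac12\tau_j\Psi_j^2\mathcal L=\Psi_j-\Psi_{j+1}$. Telescoping gives

$$
\sum_{j=0}^Jc_j\tau_j\Psi_j^2\mathcal L=I-\mathcal R,\qquad
\mathcal R\doteq\Psi_J(\gamma P)^{\tau_J},\qquad\|\mathcal R\|\le\gamma^{2^J}. \tag{8}
$$

### C.2 Concentration at Every Time Scale

Define the ratio of empirical to stationary frequencies, and the forward and backward sampling errors:

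$$
\Omega\doteq D^{-1}\hat D,\qquad
\Delta_\tau\doteq D^{-1}(F_\tau-\hat DP^\tau),\qquad
\Delta'_\tau\doteq D^{-1}\big(F_\tau^\top-\hat D(P^*)^\tau\big).
$$

**Lemma 5.** *Suppose that $\epsilon\doteq\iota\sqrt{T/n}\le1$. With probability at least $1-\delta$,*

$$
\|\Omega-I\|\lesssim\epsilon, \tag{9}
$$

$$
\|\Delta_{\tau_i}Q_{ij}\|+\|\Delta'_{\tau_i}Q_{ij}^*\|\lesssim\epsilon\sqrt{\tau_i/\tau_j}\qquad(0\le i<j\le J), \tag{10}
$$

$$
\|\Psi_i\Delta_1\Psi_j\|+\|\Psi_i^*\Delta'_1\Psi_j^*\|\lesssim\epsilon/\sqrt{\tau_i\tau_j}\qquad(0\le i\le j\le J). \tag{11}
$$

*Proof.* By Lemma 3, the numbers $|\mathcal S|$, $1/\min_s\mu(s)$ and $J$ are at most $T\le n$. Every initial distribution thus has density at most $n$ with respect to $\mu$. It suffices to treat the stationary chain with failure probability $\delta/n$. We continue the chain past time $n$ when convenient.

Below, "with high probability" means with failure probability at most $e^{-c\iota}=(\delta/2n)^c$. Here $c$ is an absolute constant that can be made as large as needed by enlarging the implied constants. We use only polynomially many such events, so a union bound completes the proof.

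For a substochastic matrix $Q$, let $\varphi_Q(s)\doteq D^{-1/2}Q^\top e_s$. Then

$$
\langle\varphi_Q(s),D^{1/2}g\rangle=(Qg)(s),\qquad
\mathbb E[\varphi_Q(S_{k+\tau})\mid S_0,\dots,S_k]=\varphi_{P^\tau Q}(S_k).
$$

Since $(Qg)^2\le Q(g^2)$, every finite list of states $(s_k)$ satisfies

$$
\Big\|\sum_k\varphi_Q(s_k)\varphi_Q(s_k)^\top\Big\|_2\le\max_{s'}\sum_k\frac{Q(s_k,s')}{\mu(s')}. \tag{12}
$$

**Step 1: a crude occupation bound.** Fix $\tau\in\{\tau_0,\dots,\tau_J\}$, and let $\nu_b(s)\doteq\sum_{k<\tau}P^k(S_{b\tau},s)$.

Split the indices $0\le b<n/\tau$ into at most $n/T+2$ groups, each with at most $\lceil T/\tau\rceil$ consecutive indices. By Lemma 3, the sum of $\nu_b(s)/\mu(s)$ over a group has mean at most $T+\tau+t_{\rm hit}\le2T$, from any start. Applying Lemma 4 to the chain $(S_{b\tau})_b$, one group at a time, gives

$$
\mathbb E\exp\Big(\sum_b\frac{\nu_b(s)}{4T\mu(s)}\Big)\le2^{n/T+2}.
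$$

Since $T\iota\le n$, with high probability

$$
\sum_{0\le b<n/\tau}\nu_b(s)\lesssim n\mu(s)\quad\text{for all }s. \tag{13}
$$

For $\tau=1$, this says that $\hat\mu\lesssim\mu$.

**Step 2: proof of (9).** Fix $s$, and let $f(s')\in[0,T]$ be the expected hitting time of $s$ from $s'$. Kac's formula gives $f-Pf=1-\mathbf 1\{\cdot=s\}/\mu(s)$. Hence

$$
n\Big(1-\frac{\hat\mu(s)}{\mu(s)}\Big)=f(S_0)-f(S_n)+\sum_{k<n}\big(f(S_{k+1})-Pf(S_k)\big).
$$

The martingale increments are at most $T$ in absolute value. The $\mu$-average of their conditional variance is $\langle f-Pf,f+Pf\rangle_\mu$, which is at most $2T$ because $f-Pf\le1$. On (13), the predictable variation is therefore $\lesssim nT$. Lemma 2 bounds the right-hand side by a constant times $\sqrt{nT\iota}+T\iota$, which proves (9).

**Step 3: the first term of (10).** Fix $i<j$. Write $\tau=\tau_i$ and $q=\tau_j/(2\tau_i)$, so that

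$$
Q\doteq Q_{ij}=\frac1q\sum_{t<q}(\gamma P)^{2\tau t}.
$$

Let $\xi_k\doteq\varphi_Q(S_{k+\tau})-\varphi_{P^\tau Q}(S_k)$. Then

$$
nD^{1/2}\Delta_\tau QD^{-1/2}=\sum_{k=0}^{n-\tau}\varphi_I(S_k)\xi_k^\top-\sum_{k=n-\tau+1}^{n-1}\varphi_I(S_k)\varphi_{P^\tau Q}(S_k)^\top. \tag{14}
$$

*Short windows.* The numbers $k+2\tau t$, for $k<2\tau$ and $t<q$, list each integer in $[0,\tau_j)$ once. For $Q'\in\{Q,P^\tau Q\}$, Lemma 3 thus gives

$$
\sum_{k<2\tau}P^k(s,s')\le T\mu(s'),\qquad\sum_{k<2\tau}(P^kQ')(s,s')\le\frac Tq\,\mu(s'). \tag{15}
$$

Call a window of $2\tau$ consecutive times *good* if, over that window, the left side of (12) is at most $C_0T\iota$ for the matrix $I$ and at most $C_0T\iota/q$ for both matrices $Q'$. Take $C_0$ large. By (12), (15) and Lemma 4, each window is good with high probability, conditionally on any state at its start.

The second sum in (14) lies within one window. If that window is good, its norm is $\lesssim T\iota/\sqrt q$.

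*Blocks.* Let $X_b$ be the part of the first sum in (14) with $b\tau\le k<(b+1)\tau$. Write $X_b=Y_b^\top\Xi_b$, where $Y_b$ has rows $\varphi_I(S_k)^\top$ and $\Xi_b$ has rows $\xi_k^\top$. Let $\mathbb E_b$ denote conditioning on the chain up to time $b\tau$.

We have $\mathbb E_bX_b=0$, and $X_b$ depends only on the window $[b\tau,(b+2)\tau)$. The even blocks therefore form a martingale difference sequence, and so do the odd blocks. Let $\mathcal G_b$ be the event that this window is good. On $\mathcal G_b$,

$$
\|Y_b\|_2^2\lesssim T\iota,\qquad\|\Xi_b\|_2^2\lesssim T\iota/q.
$$

*Predictable variation.* Let $\Sigma(s)\doteq\mathbb E[\xi_k\xi_k^\top\mid S_k=s]$. For an absolute constant $C$,

$$
\mathbb E_b\big[X_bX_b^\top\mathbf 1_{\mathcal G_b}\big]\preceq\frac{CT\iota}q\operatorname{diag}(\nu_b/\mu),\qquad
\mathbb E_b\big[X_b^\top X_b\mathbf 1_{\mathcal G_b}\big]\preceq CT\iota\sum_s\nu_b(s)\Sigma(s).
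$$

Take $\|g\|=1$ and $y=Qg$. The quadratic form of $\sum_s\mu(s)\Sigma(s)$ at $D^{1/2}g$ equals

$$
\|y\|^2-\|P^\tau y\|^2\le\|y\|^2-\|(\gamma P)^{2\tau}y\|^2\le2\big\|(I-(\gamma P)^{2\tau})Qg\big\|\le\frac4q. \tag{16}
$$

The last step uses $(I-(\gamma P)^{2\tau})Q=(I-(\gamma P)^{\tau_j})/q$. On (13), both conditional second moments, summed over $b$, consequently have norm $\lesssim nT\iota/q$.

*Conclusion.* Put $\tilde X_b\doteq X_b\mathbf 1_{\mathcal G_b}-\mathbb E_b[X_b\mathbf 1_{\mathcal G_b}]$. Its norm is $\lesssim T\iota/\sqrt q$, and centering only decreases the conditional second moments. Lemma 2, applied to each parity, gives with high probability

$$
\Big\|\sum_b\tilde X_b\Big\|_2\lesssim\frac{\iota\sqrt{nT}+T\iota^2}{\sqrt q}\lesssim\frac{n\epsilon}{\sqrt q}.
$$

With high probability, all the events $\mathcal G_b$ occur. Moreover, $\|X_b\|_2\le2\tau T\le2n^2$ always, and $\mathbb E_b[X_b\mathbf 1_{\mathcal G_b}]=-\mathbb E_b[X_b\mathbf 1_{\mathcal G_b^c}]$. The centering terms thus have total norm at most $2n^3e^{-c\iota}\le1\le n\epsilon/\sqrt q$. Substituting into (14) gives $\|\Delta_\tau Q\|\lesssim\epsilon/\sqrt q$, as required.

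**Step 4: the first term of (11).** Fix $i\le j$, and now let $\xi_k\doteq\varphi_{\Psi_j}(S_{k+1})-\varphi_{P\Psi_j}(S_k)$. Then

$$
nD^{1/2}\Psi_i\Delta_1\Psi_jD^{-1/2}=\sum_{k<n}X_k,\qquad X_k\doteq\varphi_{\Psi_i^*}(S_k)\,\xi_k^\top,
$$

and $(X_k)$ is a martingale difference sequence. By Lemma 3 and (12) for a single state,

$$
|\varphi_{\Psi_i^*}(s)|^2\le T/\tau_i,\qquad|\varphi_{\Psi_j}(s)|^2\le T/\tau_j,\qquad|\varphi_{P\Psi_j}(s)|^2\le T/\tau_j. \tag{17}
$$

So $\|X_k\|_2\le2T/\sqrt{\tau_i\tau_j}$. We show that both predictable variations are $\lesssim nT/(\tau_i\tau_j)$ on the event $\hat\mu\lesssim\mu$.

For the first, $X_k^\top X_k\preceq(T/\tau_i)\,\xi_k\xi_k^\top$. If $\|g\|=1$ and $y=\Psi_jg$, then (7) gives $\|y\|^2-\|Py\|^2\le2\|\mathcal Ly\|\le4/\tau_j$, as in (16). This is the required bound.

For the second, let $\phi(s)\doteq\mathbb E[|\xi_k|^2\mid S_k=s]$. We must bound, for $\|g\|=1$,

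$$
\langle\phi,(\Psi_i^*g)^2\rangle_\mu\le\langle\phi,\Psi_i^*(g^2)\rangle_\mu=\langle\Psi_i\phi,g^2\rangle_\mu\le\|\Psi_i\phi\|_\infty .
$$

Put $w(s)\doteq|\varphi_{\Psi_j}(s)|^2\in[0,T/\tau_j]$. Expanding the variance gives

$$
\phi(s)=(Pw-w)(s)+\sum_{s'}(\Psi_j-P\Psi_j)(s,s')\,\frac{(\Psi_j+P\Psi_j)(s,s')}{\mu(s')}.
$$

Entrywise, $\Psi_j-P\Psi_j\le\mathcal L\Psi_j\le I/\tau_j$ by (7). The fraction lies in $[0,2T/\tau_j]$ by Lemma 3. Hence $0\le\phi\le Pw-w+2T/\tau_j^2$. Telescoping, and using $i\le j$, we obtain

$$
\Psi_i\phi\le\frac1{\tau_i}\sum_{t<\tau_i}P^t\phi\le\frac T{\tau_i\tau_j}+\frac{2T}{\tau_j^2}\le\frac{3T}{\tau_i\tau_j}.
$$

Lemma 2 now gives, with high probability,

$$
\Big\|\sum_kX_k\Big\|_2\lesssim\frac{\sqrt{nT\iota}+T\iota}{\sqrt{\tau_i\tau_j}}\lesssim\frac{n\epsilon}{\sqrt{\tau_i\tau_j}}.
$$

**Step 5: time reversal.** Steps 1, 3 and 4 use $t_{\rm hit}$ only through Lemma 3, which also holds for $P^*$. They therefore apply to the stationary $P^*$-chain $(S_n,\dots,S_0)$.

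Its lagged pair matrix is $F_\tau^\top$, and its frequency matrix is $\hat D+\frac1n(e_{S_n}e_{S_n}^\top-e_{S_0}e_{S_0}^\top)$. Its sampling error thus differs from $\Delta'_\tau$ by two terms of the form $\pm\frac1nD^{-1}e_se_s^\top(P^*)^\tau$.

By (12) and the reversed forms of (15) and (17), each such term contributes at most

$$
\tfrac1n|\varphi_I(s)|\,|\varphi_{(P^*)^\tau Q^*}(s)|\le\frac T{n\sqrt q}
\qquad\text{and}\qquad
\tfrac1n|\varphi_{\Psi_i}(s)|\,|\varphi_{P^*\Psi_j^*}(s)|\le\frac T{n\sqrt{\tau_i\tau_j}}
$$

to (10) and (11), respectively. Since $T/n\le\epsilon$, the remaining terms of (10) and (11) obey the stated bounds. ∎

### C.3 Proof of Theorem 2

Work on the event of Lemma 5. For $C$ large, (9) gives $\frac12\mu\le\hat\mu\le\frac32\mu$. Hence $\min_s\hat\mu(s)\ge1/(2T)$, and operator norms in $L^2(\mu)$ and $L^2(\hat\mu)$ agree within a factor of two.

Put $\theta\doteq J\epsilon+2^{J/2}\kappa$. The hypothesis $\eta\le\frac12$ gives $\theta\le1/(2C)$, so we may assume that $\theta$ is below any given absolute constant.

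Write $X^\dagger\doteq\Omega^{-1}X^*\Omega$ for the adjoint in $L^2(\hat\mu)$. Then

$$
\hat P_\tau-P^\tau=\Omega^{-1}\Delta_\tau,\qquad
\hat P_\tau^\dagger-(P^*)^\tau=\Omega^{-1}\Delta'_\tau,\qquad
\max\{\|B-I\|,\|B^\dagger-I\|\}\le2\kappa. \tag{18}
$$

**Step 1: multiscale coordinates.** Let $\hat{\mathcal L}\doteq I-\gamma\hat P_1$. Unrolling (3) gives

$$
v_{m+1}-\hat v=(I-\hat G\hat{\mathcal L})(v_m-\hat v),\qquad
\hat G\doteq\sum_{j=0}^Jc_j\tau_j\,(\hat K_0\cdots\hat K_{j-1})(\hat K_{j-1}\cdots\hat K_0)B .
$$

Let $\mathcal H$ be the orthogonal sum of $J+1$ copies of $L^2(\mu)$. Define $\Phi:\mathcal H\to L^2(\mu)$ by

$$
\Phi(g_0,\dots,g_J)\doteq\sum_j\sqrt{\tau_j}\,\Psi_jg_j .
$$

Define $\Phi'$, $\hat\Phi$ and $\hat\Phi'$ in the same way, with $\Psi_j$ replaced by $\Psi_j^*$, by $\hat K_0\cdots\hat K_{j-1}$ and by $\hat K_0^\dagger\cdots\hat K_{j-1}^\dagger$, respectively. By Cauchy–Schwarz and (17),

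$$
\max\{\|\Phi\|,\|\Phi'\|\}\le\sqrt{2\tau_J},\qquad\|\Phi g\|_\infty\le\sqrt{(J+1)T}\,\|g\|. \tag{19}
$$

Let $\mathcal If\doteq(f,0,\dots,0)$, so that $\Phi\mathcal I=\Phi'\mathcal I=I$. Let $\Lambda\doteq\operatorname{diag}(c_0I,\dots,c_JI)$. We let $\Omega$ and $\mathcal R$ act on $\mathcal H$ blockwise. Since

$$
\hat K_{j-1}\cdots\hat K_0B=\Omega^{-1}\big(B^\dagger\hat K_0^\dagger\cdots\hat K_{j-1}^\dagger\big)^*\Omega,
$$

we have

$$
\hat G=\hat\Phi\,\Lambda\Omega^{-1}\,(B^\dagger\hat\Phi')^*\,\Omega. \tag{20}
$$

**Step 2: the two sweeps.** Define a strictly upper triangular block operator $E$ on $\mathcal H$ by

$$
E_{ij}\doteq\sqrt{\tau_j/\tau_i}\,(\hat K_i-K_i)Q_{ij}\qquad(i<j).
$$

The telescoping identity

$$
\hat K_0\cdots\hat K_{j-1}-\Psi_j=\sum_{i<j}\hat K_0\cdots\hat K_{i-1}(\hat K_i-K_i)Q_{ij}
$$

says that $\hat\Phi-\Phi=\hat\Phi E$. Hence $\hat\Phi=\Phi(I-E)^{-1}$.

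To bound $E$, write

$$
\hat K_i-K_i=\tfrac12\gamma^{\tau_i}\big[\Omega^{-1}\Delta_{\tau_i}+(B-I)\hat P_{\tau_i}\big].
$$

By (18) and by (10) with $j=i+1$, we have $\|\hat P_{\tau_i}\|\lesssim1$. Thus (10) gives $\|E_{ij}\|\lesssim\epsilon+\kappa\sqrt{\tau_j/\tau_i}$, and

$$
\|E\|\le\Big(\sum_{i<j}\|E_{ij}\|^2\Big)^{1/2}\lesssim\theta .
$$

The same argument applies to

$$
\hat K_i^\dagger-K_i^*=\tfrac12\gamma^{\tau_i}\big[\Omega^{-1}\Delta'_{\tau_i}+\hat P_{\tau_i}^\dagger(B^\dagger-I)\big].
$$

It gives $\hat\Phi'=\Phi'(I-E')^{-1}$ with $\|E'\|\lesssim\theta$.

Finally, $B^\dagger\Phi'=\Phi'(I+E'')$, where $E''\doteq\mathcal I(B^\dagger-I)\Phi'$. By (18) and (19), $\|E''\|\lesssim\theta$. Substituting into (20) yields

$$
\hat G=\Phi\,\hat\Lambda\,\Phi'^*\,\Omega,\qquad
\hat\Lambda\doteq(I-E)^{-1}\Lambda\Omega^{-1}\big[(I+E'')(I-E')^{-1}\big]^*. \tag{21}
$$

Since $\|\Lambda\|=1$, these bounds and (9) give $\|\hat\Lambda-\Lambda\|\lesssim\theta$.

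**Step 3: the Bellman operator.** Define

$$
\Gamma\doteq\Phi'^*\mathcal L\Phi,\qquad\hat\Gamma\doteq\Phi'^*\,\Omega\hat{\mathcal L}\,\Phi .
$$

The blocks of $\Gamma$ are $\sqrt{\tau_i\tau_j}\,\Psi_i\mathcal L\Psi_j$. By (7), their norms are at most $2\cdot2^{-|i-j|/2}$. Schur's test gives $\|\Gamma\|\le12$.

The blocks of $\hat\Gamma-\Gamma$ are $\sqrt{\tau_i\tau_j}\,\Psi_i(\Omega\hat{\mathcal L}-\mathcal L)\Psi_j$. From $\Omega\hat{\mathcal L}=D^{-1}(\hat D-\gamma F_1)$ we get two expressions:

$$
\Omega\hat{\mathcal L}-\mathcal L=(\Omega-I)\mathcal L-\gamma\Delta_1,\qquad
(\Omega\hat{\mathcal L}-\mathcal L)^*=(\Omega-I)\mathcal L^*-\gamma\Delta'_1 .
$$

For $i\le j$, the first expression, together with (7), (9) and (11), bounds the block by a constant times $\epsilon\sqrt{\tau_i/\tau_j}+\epsilon\le2\epsilon$. For $i>j$, take the adjoint of the block and use the second expression in the same way. Hence $\|\hat\Gamma-\Gamma\|\lesssim J\epsilon\le\theta$.

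**Step 4: contraction.** Identity (8) reads $\Phi\Lambda\Phi'^*\mathcal L=I-\mathcal R$. Since $\mathcal R$ commutes with each $\Psi_j$, multiplying on the right by $\Phi$ gives $\Phi=\Phi(\mathcal R+\Lambda\Gamma)$. By (21), $\hat G\hat{\mathcal L}\Phi=\Phi\hat\Lambda\hat\Gamma$. Therefore

$$
(I-\hat G\hat{\mathcal L})\,\Phi=\Phi\,\mathcal M,\qquad
\mathcal M\doteq\mathcal R+\Lambda\Gamma-\hat\Lambda\hat\Gamma. \tag{22}
$$

Steps 2 and 3 show that $\|\mathcal M\|\le\gamma^{2^J}+C\theta=\eta$ for $C$ large. Since $v_0=0$, iterating (22) gives

$$
v_m-\hat v=-\Phi\mathcal M^m\mathcal I\hat v .
$$

As $\|\hat v\|\le\|\hat v\|_\infty\le H$, bound (4) follows from (19).

**Step 5: statistical error.** Let $f\doteq\hat v-v_\pi$. The two Bellman equations give $\Omega\hat{\mathcal L}f=\gamma\Delta_1v_\pi$. Put $z\doteq\gamma\Phi'^*\Delta_1v_\pi$. By (21),

$$
f=(I-\hat G\hat{\mathcal L})f+\Phi\hat\Lambda z.
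$$

Iterating with (22) gives $f=\Phi\sum_{k\ge0}\mathcal M^k\hat\Lambda z$, so $\|f\|\lesssim\sqrt{\tau_J}\,\|z\|$.

By (7), $v_\pi=\tau_J\Psi_Jg$ with $g=(I-(\gamma P)^{\tau_J})^{-1}r$. Here $\|g\|\le2$, because $\gamma^{\tau_J}\le\frac12$. By (11) with $j=J$, each block of $z$ has norm $\lesssim\epsilon\sqrt{\tau_J}$. Thus $\|f\|\lesssim\tau_J\sqrt J\,\epsilon$, which is (5). ∎

### C.4 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* We have $\|f\|_{L^2(\hat\mu)}\le\|f\|_\infty\le\sqrt{2T}\,\|f\|_{L^2(\hat\mu)}$. Therefore

$$
\kappa\le\sqrt{2T}\,\|I-\hat M\|_\infty^p,\qquad\|I-\hat M\|_\infty=2\max_s\big(1-\hat M(s,s)\big).
$$

This proves the second claim. It also proves the first, since in that case $1-\hat M(s,s)\le e^{-\alpha\beta}/\hat\mu(s)$.

For the third claim, let $\zeta(s)$ be the denominator in (2). The matrix $(e^{\beta\langle x(s),x(s')\rangle})$ is a diagonal rescaling of a Gaussian kernel matrix at distinct points, so it is positive definite. Hence the stochastic matrix $\hat M$ is self-adjoint and positive definite in $L^2(\hat\mu\zeta)$. In that space, $(I-\hat M)^p$ has norm $(1-\lambda_{\min}(\hat M))^p$. Changing to $L^2(\hat\mu)$ costs a factor $\sqrt{\max\zeta/\min\zeta}\le e^{\beta\max_s|x(s)|^2}$. ∎

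*Proof of Corollary 1.* Take $\delta=1/n$. Under (6), we have $J\lesssim\log n$, $\iota\lesssim\log n$ and $T\le2(t_{\rm hit}+H)\log n$. So Theorem 2 applies when $C'$ is large.

The choice of $J$ gives $\gamma^{2^J}\le1/n$. Lemma 1(1) gives $2^{J/2}\kappa\le6T^2/n^3\le6/n$. Thus

$$
\eta\lesssim\sqrt{(t_{\rm hit}+H)\log^5n\,/\,n},
$$

which makes $\eta\le\frac12$ for $C'$ large. The prefactor in (4) is at most $n^2$, so $\lceil\log_2(n^2/\varepsilon)\rceil$ cycles give accuracy $\varepsilon$.

In the second case, $\eta\le n^{-a/(3+3a)}$ for $n\ge n_0(a)$. Then $\lceil9(1+a^{-1})\rceil$ cycles give accuracy $1/n$. Theorem 1 converts cycles into layers. ∎

## D Proof of Theorem 3

**The instances.** Identify $\mathcal S$ with $\mathbb Z_N\times\{\pm1\}$. For $\omega,\rho\in\{\pm1\}^N$, define the reward $r(i,c)=c\rho_i$ and the transitions

$$
(i,c)\mapsto(i+1,\ c\,\omega_i\omega_{i+1})\quad(i<N-1),\qquad
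(N-1,c)\mapsto(0,\ -c\,\omega_{N-1}\omega_0).
$$

After $\tau$ steps, $(i,c)$ moves to $(i+\tau,\ \pm c\,\omega_i\omega_{i+\tau})$, where the sign depends only on $i$ and $\tau$. After $N$ steps it moves to $(i,-c)$. The chain is therefore a single cycle of length $2N$.

Let $s_0=(0,1)$. Then

$$
v_\pi(s_0)=\frac1{1+\gamma^N}\sum_{t<N}\gamma^t\rho_t\,\omega_0\omega_t. \tag{23}
$$

If $2N$ divides $n$, then $S_n=s_0$, $\hat\mu$ is uniform and $\hat P_1=P$.

**The limiting output.** In every layer, each column except the last $1+\sum_l\sigma_l$ holds a vector that depends only on its state. All entries are bounded uniformly in $n$. The exceptional columns receive total attention $O(1/n)$.

By induction on $l$, the ordinary columns converge as $n\to\infty$ to vectors $z_l(s)$, and the query column also converges. In the limit, attention adds to each column a linear function of $(z_l(s))_{s\in\mathcal S}$. Its coefficients do not depend on $(\omega,\rho)$, because the scores are fixed and $\hat\mu$ is uniform.

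A shift brings zero to the query column. To an ordinary column with state $(i,c)$, a shift of stride $\sigma_l$ brings

$$
\tfrac12\big(z(i',1)+z(i',-1)\big)\ \pm\ \tfrac12\,c\,\omega_i\omega_{i'}\big(z(i',1)-z(i',-1)\big),\qquad i'=i+\sigma_l,
$$

where $z=z_{l+1/2}$. The initial columns are affine in $\rho$ and independent of $\omega$.

The limiting output thus has the form $a(\omega)+\sum_t\rho_t\,a_t(\omega)$. Each $a_t$ is a linear combination of products of factors $\omega_i\omega_{i+\sigma_l}$, with at most one factor from each layer $l$.

**Missing monomials.** Define

$$
\mathcal T\doteq\Big\{\sum_l\varsigma_l\sigma_l\bmod N:\ \varsigma_l\in\{-1,0,1\}\Big\},\qquad|\mathcal T|\le\min\{3^L,\ 2L\sigma+1\}.
$$

View the factors of one product as the edges of a multigraph on $\mathbb Z_N$. Suppose the product equals $\omega_0\omega_t$ with $t\ne0$. Then $0$ and $t$ are the only vertices of odd degree, so a simple path joins them. This path uses each layer at most once, and hence $t\in\mathcal T$.

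Distinct multilinear monomials are orthogonal under the uniform distribution on $\omega$. It follows that $\mathbb E_\omega[a_t(\omega)\,\omega_0\omega_t]=0$ for every $t\notin\mathcal T$.

**The error.** By (23), the limiting error is affine in $\rho$, and the coefficient of $\rho_t$ is

$$
b_t(\omega)=a_t(\omega)-\frac{\gamma^t}{1+\gamma^N}\,\omega_0\omega_t.
$$

For each $\omega$, some choice of $\rho$ makes the absolute error at least $\sum_t|b_t(\omega)|$. Moreover,

$$
\mathbb E_\omega\sum_t|b_t(\omega)|\ \ge\ \sum_{t\notin\mathcal T}\big|\mathbb E_\omega[b_t(\omega)\,\omega_0\omega_t]\big|
=\sum_{t\notin\mathcal T}\frac{\gamma^t}{1+\gamma^N}\ \ge\ \frac{N-|\mathcal T|}{2e}.
$$

The last step uses $\gamma^t\ge(1-1/H)^{H-1}\ge1/e$ for $t<N$. Some $\omega$ attains at least this average, and $2e<6$. ∎
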